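# How much data does the Maximal Loss need without symmetry? A sharp N ln N law for exchangeable returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent, continuous and symmetric returns, the Maximal Loss of a portfolio of $N$ assets can be optimized once about $2N$ observations are available. We determine how far this result extends when symmetry is dropped. Assume only that the law of the data is unchanged when the assets are permuted separately in each period. This includes i.i.d. returns with any distribution. For every fixed $\varepsilon>0$ we prove that $(1+\varepsilon)N\ln N$ observations suffice with probability tending to one. The constant is optimal: for i.i.d. returns from one fixed heavy-tailed distribution, $(1-\varepsilon)N\ln N$ observations do not suffice. If weak dominance between portfolios is to be excluded as well, and no period has all returns equal, the optimal constant for exchangeable data is 2.

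## 1. Introduction

Whether the convex hull of $T$ random points contains the origin decides the solvability of many problems with random data. For independent symmetric points in general position, Wendel [1] and Cover [2] found the probability exactly, and it does not depend on the distribution. Prüser, Kondor and Engel [3] used this to explain a transition in portfolio optimization reported in [4]. The Maximal Loss of $N$ assets has a finite minimum, with high probability, when $T/N$ exceeds the critical value $\alpha_c=2$.

The argument rests on reflecting individual data points, so it says nothing about skewed returns. We ask what can be guaranteed if the assets are merely statistically alike.

Earlier work gives bounds on both sides. Wagner and Welzl [5] showed that, among i.i.d. points with a density, symmetric ones are the most likely to surround the origin. Asymmetry can therefore only delay the transition. Hayakawa, Lyons and Oberhauser [6] bound the delay through the halfspace depth. Here the depth is at least $1/N$, because the cyclic shifts of a centered vector add up to zero, and their bound gives $T=O(N^2)$. The sampling methods for subspaces of $L_1$ [7,8] lead to $T=O(N\ln N)$ with an unspecified constant.

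We find the exact leading term. For exchangeable returns the worst case is $(1+o(1))N\ln N$, as in the coupon collector problem, and i.i.d. returns attain it. The upper bound needs no moments, no continuity and no general position. The main difficulty is the constant. At this sample size empirical averages are not uniformly close to their means, so approximating them does not suffice.

## 2. Randomly permuted points

Call random points $r^1,\dots,r^T\in\mathbb R^N$ *exchangeable* if their joint law is invariant under permuting the coordinates of each point separately. The basic example consists of arbitrary fixed vectors $a^1,\dots,a^T$, each shuffled by an independent uniform permutation. Every exchangeable family is a mixture of such examples. In particular, the shape of $r^t$ may change with $t$ in any way.

We compare two systems of inequalities for $v\in\mathbb R^N$:

$$\sum_i v_i=0,\qquad v\cdot r^t>0\quad\text{for all }t, \tag{1}$$

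$$\sum_i v_i=0,\qquad v\ne0,\qquad v\cdot r^t\ge0\quad\text{for all }t. \tag{2}$$

By the separation theorem, (1) has no solution exactly when some convex combination of the $r^t$ has all coordinates equal. In other words, after projection onto the hyperplane $\sum_i x_i=0$, their convex hull contains the origin. System (2) has no solution exactly when the origin is an interior point of that hull within the hyperplane.

**Theorem.** *Fix $0<\varepsilon<1$ and let $N\to\infty$. Uniformly over all exchangeable laws:*

*(a) If $T\ge(1+\varepsilon)N\ln N$, the probability that (1) has a solution tends to zero.*

*(b) If $T\ge(2+\varepsilon)N\ln N$ and almost surely no $r^t$ has all coordinates equal, the probability that (2) has a solution tends to zero.*

*Neither constant can be lowered:*

*(c) If the $r_i^t$ are i.i.d. with $\mathbb P(r_i^t>x)=1/\ln x$ for $x\ge e$, and $T\le(1-\varepsilon)N\ln N$, then (1) has a solution with probability tending to one.*

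*(d) If the $r^t$ are independent and uniform on the $2N$ signed coordinate vectors $\pm e_i$, and $T\le(2-\varepsilon)N\ln N$, then (2) has a solution with probability tending to one.*

To see where $N\ln N$ comes from, let each $r^t$ be a random coordinate vector $e_i$. Then (1) is solvable until every $e_i$ has been drawn. Part (a) says that, to leading order, no other choice of shapes takes longer.

Parts (c) and (d) are proved in the next section, and (a) and (b) in Appendix A. The idea is as follows. Points whose size is spread over many coordinates exclude all solutions quickly. Every other point consists of a few large entries and a small remainder. We show that the remainders cannot compensate for the large entries, so it suffices that each coordinate receives enough large entries of one sign.

This can fail if some points have mainly positive large entries and others mainly negative ones. In that case, however, a solution must concentrate on a small set of coordinates. On that set the remainders supply far more constraints than unknowns, however small they are.

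## 3. Portfolio optimization without symmetry

### 3.1. The Maximal Loss

Let $r_i^t$ be the return of asset $i$ in period $t$. With unrestricted short positions, the minimax problem of Young [9] is

$$\mathrm{ML}=\inf_{\sum_i w_i=N}\ \max_{t}\,(-w\cdot r^t).$$

We have $\mathrm{ML}=-\infty$ exactly when (1) is solvable. Indeed, a solution can be added to any portfolio with an arbitrarily large coefficient. Conversely, a portfolio with sufficiently negative maximal loss, minus a fixed portfolio, solves (1).

Write $P_\infty(T,N)$ for the probability of this event. For independent, continuous and symmetric returns the result of [3] reads

$$P_\infty(T,N)=2^{1-T}\sum_{j=0}^{N-2}\binom{T-1}{j}. \tag{3}$$

By part (a), $P_\infty\to0$ for all exchangeable returns once $T/N\ge(1+\varepsilon)\ln N$.

### 3.2. Independent returns that need N ln N observations

We prove (c). Write $r_i^t=\exp(1/U_i^t)$ with independent uniform variables $U_i^t$ on $(0,1)$. For such slowly varying tails a sum is dominated by its largest term [10].

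The best asset of a period is uniformly distributed, independently for different periods. The expected number of assets that are never best is

$$N(1-1/N)^T\ge(1-o(1))N^\varepsilon .$$

The corresponding indicators are negatively correlated. By Chebyshev's inequality there are at least $N^\varepsilon/2$ such assets, with probability tending to one.

Call a return a *near miss* if it is not the largest of its period but is at least $1/N$ times the largest. Condition on $u=\min_iU_i^t$. The other variables of the period are then uniform on $(u,1)$. If $u\le1/(2\ln N)$, a near miss requires

$$U_i^t\le \frac{u}{1-u\ln N}\le u+2u^2\ln N .$$

Since $\mathbb Eu^2=O(N^{-2})$ and $\mathbb P(u>1/(2\ln N))\le e^{-N/(2\ln N)}$, the expected number of near misses per period is $O(\ln N/N)$. In the whole sample it is $O(\ln^2N)$.

Hence, with probability tending to one, some asset $i$ is never best and never has a near miss. As all returns are positive, it stays strictly below the average return in every period. The vector $v=(1,\dots,1)-Ne_i$ then solves (1), which proves (c).

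This distribution has no finite moments of positive order. If the law may depend on $N$, lognormal returns $r_i^t=\exp(\theta g_i^t)$, with i.i.d. standard Gaussian $g_i^t$, already cover the whole range. Fix $N$ and $T$. Almost surely either (1) is solvable or (2) is not, and both properties are stable under small perturbations. Thus $P_\infty$ is continuous in $\theta$.

As $\theta\to0$, the variables $(r_i^t-1)/\theta$ become Gaussian and $P_\infty$ tends to (3). As $\theta\to\infty$, the normalized points become coordinate vectors, and $P_\infty$ tends to the probability that the coupon collector has not finished. For large $N$ and any $T$ between $(2+\varepsilon)N$ and $(1-\varepsilon)N\ln N$, some volatility $\theta$ therefore gives $P_\infty=1/2$.

### 3.3. Weak dominance

A solution of (2) is a trade that costs nothing and never loses in the sample. Even when ML is finite, such a trade makes the set of optimal portfolios unbounded.

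To prove (d), note that the expected number of indices $i$ for which $+e_i$ is never drawn is

$$N\bigl(1-1/(2N)\bigr)^T\ge(1-o(1))N^{\varepsilon/2}.$$

The same holds for $-e_j$. By Chebyshev's inequality as before, with probability tending to one there are $i\ne j$ such that neither $+e_i$ nor $-e_j$ occurs. Then $v=e_j-e_i$ solves (2).

The factor 2 is caused by ties. If the projected points are in general position, (1) and (2) are solvable together and part (a) applies to both.

## 4. Related problems

### 4.1. Non-negative solutions of linear equations

Consider the system $\sum_t r_i^tx^t=1$, $i=1,\dots,N$, with unknowns $x^t\ge0$; compare [3,11]. Let the columns $r^t$ be exchangeable, non-negative and nonzero. By (a), for $T\ge(1+\varepsilon)N\ln N$ some convex combination of the columns is constant, with probability tending to one. The constant is positive, so the system is solvable. By (c), this number of unknowns is necessary in the worst case, even for i.i.d. coefficients.

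For columns with entries 0 and 1, a solution is a perfect fractional matching in a random hypergraph. The case of a fixed edge size was studied by Krivelevich [12]. Our bound holds for every prescribed sequence of positive edge sizes.

### 4.2. Zero-sum games

Regard $r_i^t$ as the pay-off when the first player chooses $i$ and the second chooses $t$. System (1) is unsolvable exactly when the second player has a mixed strategy that makes the opponent indifferent between all $N$ options. For i.i.d. pay-offs from any distribution, $(1+\varepsilon)N\ln N$ pure strategies suffice for this with probability tending to one, and the constant is optimal.

## 5. Discussion

For exchangeable returns, giving up symmetry can raise the required sample length from $2N$ to $N\ln N$, and to leading order no further. In the extremal examples the obstruction is a single asset that stays below the market average throughout the sample.

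Our result is asymptotic, and the proof gives no useful rate of convergence. It leaves open whether $N\ln N+O(N)$ observations suffice for a fixed success probability. A stronger possibility, which we have not proved, is that the coupon collector maximizes $P_\infty(T,N)$ for every $N$ and $T$.

## Appendix A. Proof of the upper bounds

### A.1. Conventions and tools

By conditioning, we may take $r^t$ to be independent random permutations of fixed vectors $a^t$. These may depend on $N$ arbitrarily, which gives the claimed uniformity. If some $a^t$ is constant, (1) has no solution. Otherwise we shift and rescale so that $\sum_ka_k^t=0$ and $\|a^t\|_2=1$. This affects neither (1) nor (2).

Additional points only remove solutions. We may thus assume $\varepsilon\le1/2$ and take the smallest admissible $T$. Put

$$\delta=\varepsilon/4,\qquad L=\ln N,\qquad K=\lfloor\ln\ln L\rfloor,\qquad M=L^{1/4},\qquad R=L^{1/2}.$$

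Throughout, $NL\le T\le3NL$. We write $x_\pm=\max(\pm x,0)$, and "w.h.p." means with probability tending to one. For a random quantity, $o(T)$ denotes a deterministic bound of that order which holds w.h.p., simultaneously for all test vectors under consideration. Test vectors are held fixed inside expectations. The $\chi_t$ are independent fair signs.

We use three standard tools.

*Symmetrization and contraction* [13, Lemma 6.3 and Theorem 4.12]. For independent random vectors $\xi^t$ and a 1-Lipschitz function $\phi$ with $\phi(0)=0$,

$$\mathbb E\sup_x\Bigl|\sum_t\bigl[\phi(\xi^t\cdot x)-\mathbb E\phi(\xi^t\cdot x)\bigr]\Bigr|\le4\,\mathbb E\sup_x\Bigl|\sum_t\chi_t\,\xi^t\cdot x\Bigr|. \tag{A1}$$

*Chernoff's bound.* Let $\xi^t\in[0,1]^N$ be independent, with $\sum_t\mathbb E\xi_i^t\le m$ for all $i$. Since $\mathbb Ee^{\xi_i^t}\le e^{2\mathbb E\xi_i^t}$,

$$\mathbb P\Bigl(\max_i\sum_t\xi_i^t>2m+\lambda\Bigr)\le Ne^{-\lambda},\qquad \mathbb E\max_i\sum_t\xi_i^t\le2m+L. \tag{A2}$$

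Suppose that independent vectors $z^t\in\mathbb R^N$ satisfy $|z_i^t|\le\eta$ and $\mathbb E(z_i^t)^2\le2\eta^2/N$. Apply (A2) to $(z_i^t/\eta)^2$, and use the usual bound for a maximum of sub-Gaussian variables. This gives

$$\mathbb E\Bigl\|\sum_t\chi_tz^t\Bigr\|_\infty\le C\eta L. \tag{A3}$$

The same holds with standard Gaussian multipliers in place of the $\chi_t$.

*Talagrand's comparison inequality* [14, Corollary 8.6.3]. Let $(G_s)$ be a process indexed by a set $S\ni0$ in Euclidean space, with $G_0=0$. Suppose $\mathbb Ee^{\theta(G_s-G_{s'})}\le e^{\theta^2\|s-s'\|_2^2}$ for all $s,s'\in S$ and $\theta>0$. Then, for a standard Gaussian vector $g$,

$$\mathbb E\sup_s|G_s|\le C\,\mathbb E\sup_{s\in S}g\cdot s. \tag{A4}$$

### A.2. Averages over permutations

The following estimates are of the type studied by Kwapień and Schütt [15]. A star denotes the decreasing rearrangement of absolute values.

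**Lemma 1.** *Let $a,v\in\mathbb R^n$ have sum zero, and let $r$ be a uniform random permutation of $a$. For $1\le s\le n/2$ put $m_a(s)=\mathbb E|r_1+\dots+r_s|/s$ and $k=\lfloor n/s\rfloor$. With an absolute constant $c>0$,*

$$\mathbb E|v\cdot r|\ge\tfrac14\,m_a(s)\sum_{j\le s}v_j^*, \tag{A5}$$

$$n\,m_a(s)\ge c\Bigl[\sum_{j\le k}a_j^*+\sqrt k\,\Bigl(\sum_{j>k}a_j^{*2}\Bigr)^{1/2}\Bigr], \tag{A6}$$

$$\mathbb E|v\cdot r|\ge c\,\|a\|_2\|v\|_1/n. \tag{A7}$$

*Proof.* For $|S|=s$, average $v$ over the permutations preserving $S$. Jensen's inequality gives $\mathbb E|v\cdot r|\ge m_a(s)|\sum_{i\in S}v_i|$. Among the $s$ entries of $v$ largest in modulus, those of one sign carry at least half of their mass. Complete these $s'$ entries at random to a set of size $s$. In expectation the sum is multiplied by $(n-s)/(n-s')\ge1/2$. This proves (A5).

Let $f(j)=\mathbb E|r_1+\dots+r_j|$. Then $f(j)/j$ is non-increasing by Jensen's inequality, and $f(j)=f(n-j)$. Hence

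$$f(j)\le f(s)\Bigl[\frac js+\frac{n-j}{n-s}\Bigr].$$

For independent Bernoulli variables $\xi_j$ with mean $p=s/n$, it follows that $\mathbb E|\sum_j\xi_ja_j|\le2f(s)$. The difference of two independent copies of $\xi_j$ is symmetric, and it is nonzero with probability at least $p$. Khintchine's inequality therefore gives $f(s)\ge cQ$, where $Q=\mathbb E(\sum_j\xi_ja_j^{*2})^{1/2}$.

A given $j\le k$ is the only selected index among the first $k$ with probability at least $p/e$. Thus $Q\ge(p/e)\sum_{j\le k}a_j^*$.

For $Y=\sum_{j>k}\xi_ja_j^{*2}$ we have $\mathbb EY^2\le(\mathbb EY)^2+a_k^{*2}\,\mathbb EY$. If $\mathbb EY\ge a_k^{*2}$, Hölder's inequality gives $Q\ge\mathbb E\sqrt Y\ge\sqrt{\mathbb EY/2}$. Otherwise $\sqrt{\mathbb EY}<a_k^*\le2eQ$. Dividing by $p$ proves (A6).

Finally, (A7) follows from (A5) and (A6) with $s=\lfloor n/2\rfloor$. ∎

### A.3. Reduction to nearly sparse points

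Fix a large constant $A$ and put $s=\lfloor N/K\rfloor$, so that $\lfloor N/s\rfloor=K$ for large $N$. Call $t$ *spread* if $Nm_{a^t}(s)>A$.

Suppose first that at least $\delta NL$ indices are spread. For $v$ with sum zero, write $v=v'+v''$, where $v'$ contains the $s$ entries largest in modulus. By (A5) and (A7),

$$\sum_t\mathbb E(v\cdot r^t)_-\ge c\,\delta L\,\bigl(A\|v'\|_1+\|v\|_1\bigr).$$

Normalize the bracket to 1. Then $\|v'\|_1\le1/A$ and $\|v''\|_2\le s^{-1/2}$. By (A1) and (A3), the expected uniform deviation of $\sum_t(v\cdot r^t)_-$ from its mean is at most

$$CL/A+4\sqrt{T/s}=CL/A+o(L).$$

By Markov's inequality, (2) is solvable with probability at most $C/(\delta A)+o(1)$, with $C$ absolute.

In the remaining case we prove a bound $o(1)$ for each fixed $A$. Letting $A\to\infty$ afterwards completes the proof. From now on, constants may depend on $A$ and $\varepsilon$.

Discard the spread indices, and let $T$ denote the number that remain. Then

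$$T\ge(1+3\delta)NL\ \text{ for (a)},\qquad T\ge(2+3\delta)NL\ \text{ for (b)}. \tag{A8}$$

By (A6), the $K$ entries of $a^t$ largest in modulus have $\ell_1$ norm at most $CA$. The other entries have $\ell_2$ norm at most $\eta:=CA/\sqrt K$, which tends to zero. Their mean is $O(1/N)$, and we subtract it from all entries of $a^t$.

It is convenient to place the large and small entries independently. Let $b^t$ carry the $K$ large entries at uniformly random distinct positions, forming a set $H_t$, and be zero elsewhere. Independently, let $y^t$ be a uniform permutation of the $N-K$ small entries and $K$ marked zeros. Denote the positions of the marked zeros by $H'_t$.

Move the values of $y^t$ on $H_t\setminus H_t'$ to $H_t'\setminus H_t$ by a uniformly random bijection, and call the resulting change $f^t$. The construction is invariant under permutations of the complement of $H_t$. Hence

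$$r^t=b^t+y^t+f^t$$

has the law of a uniform permutation of $a^t$. We have

$$\|b^t\|_1\le C,\quad \|b^t\|_\infty\le2,\quad \|b^t\|_2=1+o(1),\quad \sum_iy_i^t=0,\quad \|y^t\|_2\le\eta .$$

The correction $f^t$ is supported on $H_t\cup H_t'$. It satisfies $|f_i^t|\le\eta$ and $\mathbb E|f_i^t|\le2K\eta N^{-3/2}$. By (A2), w.h.p. for all $i$,

$$\#\{t:i\in H_t\}\le20KL,\qquad \sum_t|b_i^t|\le CL,\qquad \sum_t|f_i^t|\le3\eta L. \tag{A9}$$

The first bound fails with probability at most $N^{-10}$.

### A.4. Large coordinates cannot be compensated

Call random vectors $z^1,\dots,z^T\in\mathbb R^N$ *admissible* if they are centered, mutually independent, independent of all $b^t$, and satisfy $|z_i^t|\le\eta$ and $\mathbb E(z_i^t)^2\le2\eta^2/N$. The $y^t$ are admissible. All estimates below are uniform in the law of the $z^t$. Put

$$Q_t(u)=\sum_{i\in H_t}|u_i|,\qquad Z_t(x)=(|z^t\cdot x|-M)_+ .$$

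**Lemma 2.** *Fix a constant $C_0$ and admissible $z^t$. Then*

$$\sum_t\min\{Q_t(u),Z_t(x)\}=o(T),$$

*uniformly over all $u,x$ with $\|u\|_1,\|x\|_1\le N$ such that $Z_t(x)>0$ for at most $C_0T/M$ indices.*

*Proof.* Condition on the $z^t$. The allowed vectors $Z=(Z_t(x))_t$ then form a fixed set. For fixed $u$ and $Z$, the sum has mean at most $KC_0T/M=o(T)$. By symmetrization it remains to bound the supremum of

$$G(u,Z)=\mathbf 1_{\mathcal E}\sum_t\chi_t\min\{Q_t(u),Z_t\},$$

where $\mathcal E$ is the first event in (A9). Its complement contributes at most $TN^{-9}$ to the expectation.

Take two pairs $(u,Z)$ and $(u',Z')$, put $\Delta=u-u'$, and let $\theta>0$. The $t$-th summands differ in modulus by at most

$$|Z_t-Z_t'|+\mathbf 1_{\{Z_t>0\}}Q_t(\Delta).$$

Split $\Delta=\Delta'+\Delta''$, where $\Delta''$ contains the coordinates with $\theta|\Delta_i|>K^2$. On $\mathcal E$,

$$\sum_t\theta Q_t(\Delta'')\le\frac{20L}{K}\,\theta^2\|\Delta\|_2^2 .$$

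Since $\theta Q_t(\Delta')\le K^3$ and $\mathbb EQ_t(\Delta')^2\le K^2\|\Delta\|_2^2/N$,

$$\mathbb E\cosh\bigl(2\theta Q_t(\Delta')\bigr)\le1+2K^2e^{2K^3}\theta^2\|\Delta\|_2^2/N .$$

For $\alpha,\beta,\gamma\ge0$ we have $\cosh(\alpha+\beta+\gamma)\le e^{\alpha^2+\gamma}\cosh2\beta$. Average first over the signs and then over the independent sets $H_t$. This gives

$$\mathbb Ee^{\theta(G(u,Z)-G(u',Z'))}\le\exp\bigl(\theta^2\|Z-Z'\|_2^2+\theta^2\lambda^2\|\Delta\|_2^2\bigr),$$

where

$$\lambda^2=L\Bigl(\frac{20}K+\frac{6C_0K^2e^{2K^3}}M\Bigr)=o(L).$$

Apply (A4) to the set of pairs $(\lambda u,Z)$. The first component contributes at most $C\lambda N\sqrt L=o(T)$. By the Sudakov–Fernique inequality, the second contributes at most $CN\,\mathbb E_g\|\sum_tg_tz^t\|_\infty$. Its mean over the $z^t$ is $O(\eta T)$ by (A3). Markov's inequality finishes the proof. ∎

For $\|u\|_1\le N$ write $u=h+l$, where $h$ contains the entries of modulus larger than $R$. Then $\|l\|_\infty\le R$ and $\|l\|_2^2\le RN$.

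**Lemma 3.** *Let the $z^t$ be admissible. Let $F\subseteq\{1,\dots,T\}$ be determined by the $b^t$ and omit at most $T/L$ indices. Put*

$$\Gamma=\sum_{t\in F}(b^t\cdot u+z^t\cdot x)_- .$$

*Uniformly over $\|u\|_1,\|x\|_1\le N$ with $\Gamma\le T$,*

$$\sum_{t\in F}\sum_i(b_i^th_i)_-+\sum_{t\in F}\mathbb E_z(b^t\cdot l+z^t\cdot x)_-\le\Gamma+o(T), \tag{A10}$$

$$\sum_{t=1}^T\mathbb E(b^t\cdot l)_-\le\Gamma+o(T). \tag{A11}$$

*Here $\mathbb E_z$ averages over the $z^t$ only.*

*Proof.* By (A1) and (A3), $\sum_{t\in F}z^t\cdot x=o(T)$. By (A9), $\sum_{t\in F}(z^t\cdot x)_-\le\Gamma+CT$. Hence $\sum_{t\in F}|z^t\cdot x|=O(T)$, so $x$ satisfies the hypothesis of Lemma 2.

Next we show that two large coordinates of $u$ rarely meet in one set $H_t$. This step follows the expander argument of Berinde et al. [16]. W.h.p., every set $S$ of size $j\le N/M$ meets at most $jL/K^2$ of the sets $H_t$ in two or more points. Indeed, for fixed $S$ the expected number is at most $3K^2Lj^2/N$, so the failure probability is at most

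$$\sum_{1\le j\le N/M}\Bigl(\frac{eN}j\Bigr)^j\Bigl(\frac{3eK^4j}N\Bigr)^{jL/K^2}=o(1).$$

Let $i_t\in H_t$ maximize $|u_i|$. Apply this property to the sets $\{i:|u_i|>\tau\}$ and integrate over $\tau\ge M$. We obtain

$$\sum_t\ \sum_{i\in H_t\setminus\{i_t\}}(|u_i|-M)_+\le NL/K. \tag{A12}$$

Put $W_t=b^t\cdot l+z^t\cdot x$. For real numbers $\alpha_j$ and any index $j_0$,

$$\sum_j(\alpha_j)_-\le\Bigl(\sum_j\alpha_j\Bigr)_-+2\sum_{j\ne j_0}|\alpha_j| .$$

Apply this to the terms $b_i^th_i$ and $W_t$. Choose as $j_0$ whichever of $b^t_{i_t}h_{i_t}$ and $W_t$ is larger in modulus. The error term vanishes if $h=0$ on $H_t$. For each of the at most $20KLN/R$ other indices, it is at most

$$4\Bigl[KM+\sum_{i\in H_t\setminus\{i_t\}}(|u_i|-M)_++\min\{Q_t(u),Z_t(x)\}\Bigr].$$

By (A12), Lemma 2 and $K^2M/R\to0$, the total error is $o(T)$.

Conditionally on the $b^t$, (A1) allows us to replace $\sum_{t\in F}(W_t)_-$ by its mean over the $z^t$. The expected uniform error is at most $C\sqrt{RNT}+C\eta T=o(T)$. This proves (A10).

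Jensen's inequality now gives $\sum_{t\in F}(b^t\cdot l)_-\le\Gamma+o(T)$. The indices outside $F$ add at most $CRT/L$. A last application of (A1), with expected error $C\sqrt{RNT}$, proves (A11). ∎

We record how (A11) controls $l$. Let $\sigma_t=\sum_ib_i^t=O(1)$, let $\bar l$ be the mean entry of $l$, and let $l^0$ be $l$ with this mean subtracted. Then $b^t\cdot l=b^t\cdot l^0+\sigma_t\bar l$, and the first term is centered. By (A7) and Jensen's inequality,

$$\mathbb E(b^t\cdot l)_-\ge\max\Bigl\{\frac{c\|l^0\|_1}N-C|\bar l|,\ (\sigma_t\bar l)_-\Bigr\}. \tag{A13}$$

### A.5. Many large entries of one sign

Let $T_\pm$ count the indices $t$ with $\sum_i(b_i^t)_\pm\ge1/4$. Since $\|b^t\|_1\ge1-o(1)$, we have $T_++T_-\ge T$. An index not counted by $T_-$ has $\sigma_t\ge1/3$, and one not counted by $T_+$ has $\sigma_t\le-1/3$.

For an index counted by $T_\pm$, subadditivity of $1-e^{-x}$ gives

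$$\mathbb Ee^{-\theta(b_i^t)_\pm}\le1-\frac{1-e^{-\theta/4}}N .$$

Choose $\theta$ large and then $c_0>0$ small, depending only on $\delta$. Chernoff's method yields

$$\mathbb P\Bigl(\sum_t(b_i^t)_\pm<c_0L\Bigr)\le\exp\bigl(-T_\pm/N+\delta L/2\bigr). \tag{A14}$$

Suppose that $T_+\ge(1+\delta)NL$; the case of $T_-$ follows by changing all signs. We show that w.h.p. (2) has no solution.

Let $v$ be a solution with $\|v\|_1=N$. Apply Lemma 3 with $u=x=v$, $z^t=y^t$ and $F=\{1,\dots,T\}$. By (A9),

$$\Gamma\le\sum_t|f^t\cdot v|=o(T).$$

Put $V_\pm=\sum_i(h_i)_\pm$, so that $N\bar l=V_--V_+$. By (A14), w.h.p. $\sum_t(b_i^t)_+\ge c_0L$ for every $i$. Hence (A10) gives $V_-=o(N)$.

If also $T_-\ge(1+\delta)NL$, then $V_+=o(N)$ in the same way. Otherwise at least $2\delta NL$ indices have $\sigma_t\ge1/3$. Then (A11) and (A13) give $\bar l\ge-o(1)$, and again $V_+=o(N)$.

In both cases $\bar l=o(1)$. Now (A11) and (A13) give $\|l^0\|_1=o(N)$. Thus $\|v\|_1=o(N)$, a contradiction.

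Under the hypothesis of (b), (A8) forces one of $T_\pm$ to be at least $(1+\delta)NL$. This proves (b).

### A.6. Large entries of both signs

It remains to prove (a) when both $T_\pm<(1+\delta)NL$. Then at least $2\delta NL$ indices have $\sigma_t\ge1/3$, and at least as many as this have $\sigma_t\le-1/3$. In particular, $T_\pm\ge2\delta NL$.

**The exceptional coordinates.** Call $i$ *deficient* if one of the two sums in (A14) is below $c_0L$. The expected number of deficient coordinates is at most $2N^{1-3\delta/2}$. W.h.p. there are thus at most $d=\lceil N^{1-\delta}\rceil$ of them.

Add the smallest available indices to obtain a set $D$ of size exactly $d$. (If there are more than $d$ deficient coordinates, take $D=\{1,\dots,d\}$.) Let $U$ be the complement of $D$, and put

$$F=\{t:H_t\cap D=\emptyset\}.$$

By (A9), w.h.p. $F$ omits at most $20KLd\le T/L$ indices.

We claim that w.h.p. each $i\in U$ lies in only $O(1)$ sets $H_t$ that meet $D$. Fix $i$. Determine the deficient coordinates using only the indices $t$ with $i\notin H_t$, add $\{1,\dots,d\}$, and call the result $D^{(i)}$. On the events above, $D\subseteq D^{(i)}$ and $|D^{(i)}|\le3d$.

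Condition on which sets $H_t$ contain $i$, and on $b^t$ for all other $t$. The remaining positions in the sets containing $i$ are still uniform. Put $j=\lceil3/\delta\rceil$. When there are at most $20KL$ such sets and $|D^{(i)}|\le3d$, the probability that $j$ of them meet $D^{(i)}\setminus\{i\}$ is at most

$$(CK^2Ld/N)^j=o(1/N).$$

This proves the claim. Consequently $\sum_{t\in F}(b_i^t)_\pm\ge c_0L/2$ for all $i\in U$ and both signs.

Now let $u$ in Lemma 3 be supported on $U$. Inequality (A10) bounds $L\|h\|_1$ by $C\Gamma+o(T)$. Since both signs of $\sigma_t$ are frequent, (A11) and (A13) bound first $T|\bar l|$ and then $L\|l^0\|_1$ in the same way. Finally,

$$\mathbb E|z^t\cdot x|\le2\,\mathbb E_z(b^t\cdot l+z^t\cdot x)_-+2|b^t\cdot l| .$$

Together with (A9) and (A10), this shows that under the hypotheses of Lemma 3,

$$L\|u\|_1+\sum_{t\in F}\mathbb E|z^t\cdot x|\le C\Gamma+o(T). \tag{A15}$$

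We apply this inequality twice. A subscript $U$ or $D$ denotes restriction to that set, and a bar denotes the mean over it.

**First application.** Suppose $v$ solves (1), with $\|v\|_1=N$. Take $u=v_U$, $x=v$ and $z^t=y^t$. For $t\in F$ we have $b^t\cdot v=b^t\cdot u$, so $\Gamma=o(T)$. By (A15),

$$\|v_D\|_1=N-o(N),\qquad \sum_{t\in F}\mathbb E|y^t\cdot v|=o(T).$$

Put $q_t=N\bar y_D^t$. Inequality (A5) with $s=d$ gives $\sum_{t\in F}\mathbb E|q_t|=o(T)$. This last condition involves only the $b^t$ and not $v$. Markov's inequality, applied conditionally on the $b^t$, shows that w.h.p. either (1) has no solution or

$$\sum_{t\in F}|q_t|=o(T). \tag{A16}$$

**Second application.** We now magnify the entries on $D$. For this purpose, list the coordinates of the $y^t$ with $U$ first and $D$ last. In this order they are still independent uniform permutations, independent of the $b^t$. Condition on which entries of each $y^t$ fall into $D$. Their arrangements within $U$ and within $D$ remain independent and uniform.

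Put $n_1=\lceil TN^{-\delta/4}\rceil$ and $I_0=\{t:H_t'\cap D\ne\emptyset\}$. Before conditioning, $\mathbb E|I_0|\le TKd/N=o(n_1)$, so we may assume $|I_0|\le n_1$. Define

$$\rho_t=\|y_D^t-\bar y_D^t\|_2 .$$

Let $I_1$ consist of $n_1$ indices outside $I_0$ with the largest $\rho_t$, and let $\mu$ be the smallest of these values. Put $I=I_0\cup I_1$ and $\beta=\eta\sqrt{d/N}$.

If $\mu>0$, set $\omega_t=0$ on $I_0$, $\omega_t=\mu/\rho_t$ on $I_1$, and $\omega_t=1$ elsewhere. Define

$$z^t=\omega_t\Bigl(y_U^t-\bar y_U^t,\ \ \frac\beta\mu\,(y_D^t-\bar y_D^t)\Bigr),\qquad x=\Bigl(v_U,\ \ \frac\mu\beta\,(v_D-\bar v_D)\Bigr),\qquad u=v_U .$$

If $\mu=0$, set $\omega_t=0$ on all of $I$ and $\omega_t=1$ elsewhere, and let the second blocks of $z^t$ and $x$ be zero. In both cases the second block of $z^t$ has norm at most $\beta$, and the $z^t$ are admissible.

For $t\in F\setminus I_0$, both $b^t$ and $f^t$ are supported on $U$. Since $v$ and $y^t$ have sum zero,

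$$v\cdot r^t=(b^t+f^t)\cdot u+(y_U^t-\bar y_U^t)\cdot v_U+(y_D^t-\bar y_D^t)\cdot v_D-\frac{q_t}{N-d}\sum_iu_i . \tag{A17}$$

If $x=0$, the right side vanishes for all $t$ in the nonempty set $F\setminus I$, contradicting (1). This is the only place where the strictness of (1) is used. We may therefore rescale $v$ so that $\|x\|_1=N$. For all $t\in F$, (A17) then gives

$$\bigl|\omega_t\,v\cdot r^t-b^t\cdot u-z^t\cdot x\bigr|\le\mathbf 1_{\{t\in I\}}|b^t\cdot u|+|f^t\cdot u|+2|q_t| .$$

The set $I$ is independent of the $b^t$, and $K|I|/N\le N^{-\delta/5}$. By a union bound, w.h.p. each coordinate lies in $H_t$ for at most $10/\delta$ indices $t\in I$. Together with (A9) and (A16), this shows that the right side sums to $o(T)$ over $F$. As $\omega_t\,v\cdot r^t\ge0$, we get $\Gamma=o(T)$. Hence (A15) yields

$$\|u\|_1=o(N),\qquad \sum_{t\in F}\mathbb E|z^t\cdot x|=o(T). \tag{A18}$$

If $\mu=0$, the first relation contradicts $\|u\|_1=\|x\|_1=N$.

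If $\mu>0$, the second block of $x$ has sum zero and $\ell_1$ norm at least $N/2$. For $t\in I_1$, the second block of $z^t$ has Euclidean norm exactly $\beta$. Remove the independent centered first block by Jensen's inequality, and apply (A7) in dimension $d$. Since $|F\cap I_1|\ge n_1/2$,

$$\sum_{t\in F}\mathbb E|z^t\cdot x|\ge c\,n_1\,\frac{\beta N}d\ge c'\eta\,N^{\delta/4}\,T .$$

This contradicts (A18). Thus w.h.p. (1) has no solution, and part (a) is proved. ∎
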